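# Sharp limits on the quadratic convergence of upper and lower iterates for semilinear obstacle problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone iterations for discrete semilinear obstacle problems advance an upper and a lower solution with one common M-matrix per step. The difference of the two sequences is known to converge Q-quadratically. For a single sequence this is known under convexity or concavity. We show that no choice of the common diagonal slopes removes that restriction.

On an explicit class of problems with curvature of both signs, every nonterminating iteration of this type whose two sequences have Q-order greater than one satisfies $\sum_k\theta^k\|q_k\|^2/\|q_{k+1}\|<\infty$. Here $q_k$ is the error of the lower iterate, and $\theta\ge1$ is an explicit constant which equals one exactly under strict complementarity. A modified algorithm shows that this condition is sharp.

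For the usual slopes we obtain a spectral criterion for the Q-quadratic convergence of each sequence, assuming symmetry, irreducibility, strict complementarity and nonzero second derivatives of both signs. When the second derivatives vanish at the solution, both sequences can have Q-order one for a $C^\infty$ nonlinearity.

**MSC:** 65H10; 65K15; 90C33

**Keywords:** obstacle problem; upper and lower solution; monotone iteration; Q-order; lower bound

## 1 Introduction

We study the problem of finding $u\in\mathbb R^n$ such that

$$\min\{u-\phi,\;Au+f(u)\}=0. \tag{1.1}$$

Here $A$ is a nonsingular M-matrix, $f(v)=(f_i(v_i))$, and each $f_i\in C^2(\mathbb R)$ is nondecreasing. The problem has a unique solution. It arises from finite difference and lumped finite element approximations of semilinear elliptic obstacle problems.

Zeng, Chen and Xu [1] enclose $u$ between upper solutions $\overline u_k$ and lower solutions $\underline u_k$. Both sequences are generated by the linear complementarity problems

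$$\min\{y_{k+1}-\phi,\;Ay_{k+1}+f(y_k)+\Lambda_k(y_{k+1}-y_k)\}=0,\qquad y=\overline u,\ \underline u, \tag{1.2}$$

with the same diagonal matrix $\Lambda_k$. Their choice is

$$\Lambda_k^{\max}=\operatorname{diag}\big(\max\{f_i'(s):\underline u_{k,i}\le s\le\overline u_{k,i}\}\big). \tag{1.3}$$

Put

$$p_k=\overline u_k-u,\qquad q_k=u-\underline u_k,\qquad w_k=p_k+q_k,\qquad Q_k(e)=\frac{\|e_{k+1}\|}{\|e_k\|^2}.$$

A null sequence $e$ converges *Q-quadratically* if $Q_k(e)$ is bounded. Theorem 4.1 of [1] bounds $Q_k(w)$. Theorem 4.2 of [1] bounds $Q_k(p)$ if all $f_i$ are convex, and $Q_k(q)$ if all are concave.

The use of one matrix for both sequences goes back to the Newton–Fourier method for convex equations [2, Section 13.3]. For semilinear equations without obstacles, iterations based on (1.3) were analysed by Pao [3, 4], Wang [5] and Boglaev [6, 7]. The bound on $Q_k(w)$ gives both sequences R-order at least two, which is weaker than Q-quadratic convergence [8]. As far as we know, the quadratic estimates for a single sequence of these iterations in terms of its own error all need convexity or concavity, and it has not been decided whether this hypothesis is necessary.

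We determine what can be gained by a better analysis, and what can be gained by better slopes. Write $\ell_k=\log(1/\|e_k\|)$. Under strict complementarity our results read as follows.

- For every irreducible $A$ with $n\ge2$, there is an open set of loads for the nonlinearity $\arctan$ on which no bounded nonnegative slopes give two nonterminating sequences of upper and lower solutions with
$$\|e_{k+1}\|\le C\|e_k\|^2\log\ell_k,\qquad e=p,q.$$
The slopes may even depend on the exact solution.
- For every $\alpha>1$, a computable enlargement of (1.3) gives $\|e_{k+1}\|\le C\|e_k\|^2(\log\ell_k)^\alpha$ for both sequences and large $k$. This needs no convexity, only an initial enclosure that is strict off the contact set.
- The slopes (1.3) can lose an arbitrarily large power of $\ell_k$. For symmetric irreducible problems with nonzero second derivatives of both signs, we find the exact power. If the second derivatives vanish at the solution, both sequences can have Q-order one.

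Without strict complementarity, an additional power of $\ell_k$ is unavoidable on the class of problems in Section 3, and we determine its exponent.

Section 2 derives the error equations. Section 3 proves the lower bound, and Section 4 gives an algorithm that attains it. Section 5 treats the slopes (1.3). Section 6 covers two obstacles, and Section 7 contains examples.

## 2 Upper and lower solutions and their errors

We use the maximum norm. Products, quotients and inequalities of vectors are componentwise, as are factors $1+o(1)$. The constants $c,C>0$, and those implicit in $\asymp$, may depend on the problem and on the run, but not on $k$.

We use the following facts from [9]. Principal submatrices and nonnegative diagonal shifts of a nonsingular M-matrix are nonsingular M-matrices. The inverse is nonnegative with positive diagonal. Its zero pattern depends only on the off-diagonal zero pattern of the matrix, and it is positive if the matrix is irreducible.

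Let $r(y)=Ay+f(y)$. A vector $y\ge\phi$ is an *upper solution* if $r(y)\ge0$. It is a *lower solution* if $r_i(y)\le0$ whenever $y_i>\phi_i$.

Every lower solution $y$ lies below every upper solution $z$. Indeed, on $E=\{i:y_i>z_i\}$ we have $A_{EE}(y-z)_E\le0$, so $E$ is empty. This comparison principle also applies to the linear problems (1.2).

**Definition 2.1** A *monotone run* is a pair of sequences satisfying (1.2) with a bounded sequence of nonnegative diagonal matrices $\Lambda_k$, such that every $\overline u_k$ is an upper solution and every $\underline u_k$ is a lower solution. It is *nonterminating* if $p_k\ne0$ and $q_k\ne0$ for all $k$.

The definition places no restriction on how the slopes are found.

**Lemma 2.1** *In a monotone run, $p_k$ and $q_k$ decrease to zero. Starting from an upper and a lower solution, any bounded diagonal slopes with $\Lambda_k\ge\Lambda_k^{\max}$ produce a monotone run.*

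*Proof* An upper solution $\overline u_k$ is also an upper solution of its own linear problem, so $\overline u_{k+1}\le\overline u_k$. Likewise $\underline u_{k+1}\ge\underline u_k$. In a monotone run both sequences are bounded by $u$ and hence converge. Since the slopes are bounded, both limits solve (1.1).

If $\Lambda_k\ge\Lambda_k^{\max}$, then $f(\overline u_k)+\Lambda_k(y-\overline u_k)\le f(y)$ for $u\le y\le\overline u_k$. Taking $y=u$ shows that $u$ is a lower solution of the linear problem, so $u\le\overline u_{k+1}$. Taking $y=\overline u_{k+1}$ gives $r(\overline u_{k+1})\ge0$. The argument for the lower iterate uses the reverse inequalities. □

Define

$$F=\{i:u_i>\phi_i\},\qquad P=\{i:r_i(u)=0\}.$$

Then $F\subseteq P$, and strict complementarity means $P=F$. We assume throughout that $F\ne\emptyset$. An initial pair is *strict* if $p_0>0$ and $q_0>0$ on $F$. For example, $\underline u_0=\phi$ and $\overline u_0=u+A^{-1}\mathbf 1$ form a strict pair. Set

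$$J=A+f'(u),\qquad G=(J_{FF})^{-1},\qquad H=(J_{PP})^{-1},\qquad a_i=\tfrac12f_i''(u_i).$$

Several results use the following condition.

**(I)** The matrices $A_{FF}$ and $A_{PP}$ are irreducible.

Introduce the diagonal matrices

$$S_k=\int_0^1f'(u+sp_k)\,ds,\qquad T_k=\int_0^1f'(u-sq_k)\,ds.$$

Since $f$ is twice continuously differentiable,

$$(S_k-T_k)_{ii}=(a_i+o(1))\,w_{k,i}. \tag{2.1}$$

**Lemma 2.2** *For a monotone run, assertions* (a)–(c) *hold for all large $k$, and* (d) *holds for all $k$.*

(a) *We have $p_k=0$ off $P$ and $q_k=0$ off $F$. Moreover,*

$$(A+S_k)p_k\ge0\ \text{ on }P,\qquad (A+T_k)q_k\ge0\ \text{ on }F. \tag{2.2}$$

(b) *If* (I) *holds and the run is nonterminating, then $p_{k,i}\asymp\|p_k\|$ on $P$ and $q_{k,i}\asymp\|q_k\|$ on $F$. Every limit point of $(w_k)_F/\|w_k\|$ or $(q_k)_F/\|q_k\|$ has the form $G\xi$ with $0\ne\xi\ge0$.*

(c) *Under the hypotheses of* (b)*, or if $\Lambda_k\ge\Lambda_k^{\max}$,*

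$$\begin{aligned}(A+\Lambda_k)p_{k+1}&=(\Lambda_k-S_k)p_k&&\text{on }P,\\ (A+\Lambda_k)q_{k+1}&=(\Lambda_k-T_k)q_k&&\text{on }F.\end{aligned} \tag{2.3}$$

(d) *Let $i\in F$. If $(\Lambda_k-S_k)_{ii}\,p_{k,i}>0$, then $p_{k+1,i}>0$. If $(\Lambda_k-T_k)_{ii}\,q_{k,i}>0$, then $q_{k+1,i}>0$.*

*Proof* The residuals of the two linear problems are

$$r(u)+(A+\Lambda_k)p_{k+1}-(\Lambda_k-S_k)p_k,\qquad r(u)-(A+\Lambda_k)q_{k+1}+(\Lambda_k-T_k)q_k .$$

Off $P$ the first is eventually positive, which forces $p_{k+1}=0$ there. Off $F$ we have $\phi\le\underline u_k\le u=\phi$. On $F$ we eventually have $\underline u_k>\phi$. The inequalities (2.2) now follow from the definitions of upper and lower solutions. This proves (a).

By (2.2), a limit point $x$ of $(p_k)_P/\|p_k\|$ satisfies $J_{PP}x\ge0$. Since $x\ne0$ and $H>0$, we get $x>0$. The off-diagonal entries of $J$ are nonpositive, so also $J_{FF}x_F\ge0$. The same argument applies to $q_k$ on $F$. Since $w_k=p_k+q_k$, (b) follows.

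The second equation in (2.3) holds because $\underline u_{k+1}>\phi$ on $F$. The first holds wherever $p_{k+1,i}>0$, which under (b) is all of $P$. If $i\in P$, $p_{k+1,i}=0$ and $\Lambda_k\ge\Lambda_k^{\max}$, then the first residual is nonpositive at $i$, hence zero. This proves (c).

If a conclusion in (d) failed, the corresponding iterate would equal $u_i>\phi_i$ at $i$ and have a nonzero residual there. This contradicts (1.2). □

Under (I), define

$$\theta=\min_{i,j\in F}\frac{H_{ij}}{G_{ij}}. \tag{2.4}$$

**Lemma 2.3** *The minimum in* (2.4) *is attained with $i=j$. We have $\theta=1$ if $P=F$, and $\theta>1$ otherwise.*

*Proof* Let $Z=P\setminus F$ and fix $j\in F$. Extend the column $G_{\cdot j}$ by zero on $Z$, and put $x=H_{\cdot j}-(H_{jj}/G_{jj})G_{\cdot j}$. Then $x_j=0$, $x\ge0$ on $Z$, and $J_{PP}x=0$ on $F\setminus\{j\}$. The M-matrix property gives $x\ge0$, which proves the first claim.

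The second claim follows from $H_{FF}=G+G(-A_{FZ})H_{ZF}$. If $Z\neq\emptyset$, the last term is positive by (I). □

## 3 A lower bound for arbitrary slopes

We consider problems that are predominantly concave but have at least one convex component.

**(C)** We have $a_l>0$ for some $l\in F$, and

$$\sum_{s\in F}G_{is}\,a_s\,G_{sj}G_{sm}<0\qquad\text{for all }i,j,m\in F.$$

Section 7 gives examples. The dominant concave components force the ratio of the lower error to the upper error to decrease. The convex component prevents the lower error from contracting by a factor much smaller than the whole gap. Together these effects give a telescoping sum.

**Theorem 3.1** *Assume* (I) *and* (C)*. Consider a nonterminating monotone run such that*

$$\sum_k\left(\frac{\|p_{k+1}\|}{\|p_k\|}+\frac{\|q_{k+1}\|}{\|q_k\|}\right)<\infty. \tag{3.1}$$

*Then*

$$\sum_k\frac{\theta^k}{Q_k(q)}<\infty. \tag{3.2}$$

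*If in addition $Q_k(w)$ is bounded, then $Q_k(q)\ge c\,\vartheta^k$ for some $\vartheta>\theta$.*

Condition (3.1) holds whenever both sequences have Q-order greater than one.

*Proof* Throughout the proof $k$ is large. Let $\varepsilon_k$ be the $k$th term of (3.1) plus $\|w_k\|$. By (3.1) and the ratio test, $\sum\varepsilon_k<\infty$.

*Step 1. Restrictions on the slopes.* Rewrite the first equation in (2.3) as

$$(\Lambda_k-S_k)(p_k-p_{k+1})=(A+S_k)p_{k+1}\quad\text{on }P.$$

By Lemma 2.2(b) and (3.1), $p_{k,i}-p_{k+1,i}\asymp\|p_k\|$ on $P$. The right-hand side is $O(\|p_{k+1}\|)$. Therefore

$$(\Lambda_k)_{ii}=f_i'(u_i)+O(\varepsilon_k),\qquad i\in P. \tag{3.3}$$

By (2.2) at step $k+1$, the same right-hand side is at least

$$(S_k-S_{k+1})p_{k+1}\ge-C\|p_k\|\|p_{k+1}\|.$$

Hence $(\Lambda_k-S_k)_{ii}\ge-C\|p_{k+1}\|$. The same reasoning applies to $q$, and we obtain

$$(\Lambda_k-S_k)_{ii}\ge-o(\|w_k\|)\ \text{ on }P,\qquad (\Lambda_k-T_k)_{ii}\ge-o(\|w_k\|)\ \text{ on }F. \tag{3.4}$$

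Let $G_k$ and $H_k$ be the inverses of $(A+\Lambda_k)_{FF}$ and $(A+\Lambda_k)_{PP}$. Define $\theta_k$ by (2.4) with these matrices. By (3.3),

$$G_k=G+O(\varepsilon_k),\qquad H_k=H+O(\varepsilon_k),\qquad\theta_k=\theta(1+O(\varepsilon_k)).$$

*Step 2. The convex component.* At the index $l$ of (C), formulas (2.1) and (3.4) give

$$(\Lambda_k-T_k)_{ll}=(\Lambda_k-S_k)_{ll}+(S_k-T_k)_{ll}\ge c\|w_k\|.$$

On $F$ we have $q_{k+1}=G_k(\Lambda_k-T_k)q_k$. Using $G>0$, Lemma 2.2(b), and (3.4) at the other indices, we find

$$\|q_{k+1}\|\ge c\|w_k\|\|q_k\|. \tag{3.5}$$

*Step 3. The ratio of the errors.* Put

$$R_k=\max_{i\in F}\frac{q_{k,i}}{p_{k,i}}\asymp\frac{\|q_k\|}{\|p_k\|},\qquad\sigma=((\Lambda_k-S_k)p_k)_P .$$

By (3.4), $\sigma\ge-o(\|w_k\|\|p_k\|)$. Also $(p_{k+1})_P=H_k\sigma$, with $H_k\ge0$ and $(H_k)_{FF}\ge\theta_kG_k$. It follows that

$$(p_{k+1})_F\ge\theta_kG_k\sigma_F-o(\|w_k\|\|p_k\|).$$

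On $F$ we have $0\le R_kp_k-q_k\le C\|q_k\|$. Hence (2.1) and (3.4) give

$$\begin{aligned}R_k\sigma-(\Lambda_k-T_k)q_k&=(\Lambda_k-S_k)(R_kp_k-q_k)-(S_k-T_k)q_k\\&\ge-a\,w_kq_k-o(\|w_k\|\|q_k\|).\end{aligned}$$

Multiplying by $G_k$ and combining the last two estimates, we obtain on $F$

$$\frac{R_k}{\theta_k}\,p_{k+1}-q_{k+1}\ge-G(a\,w_kq_k)-o(\|w_k\|\|q_k\|).$$

Condition (C) implies $-G(a\,(G\xi)(G\eta))>0$ for all nonzero $\xi,\eta\ge0$. By Lemma 2.2(b) and compactness, every component of the right-hand side is therefore at least $c\|w_k\|\|q_k\|$. Divide by $p_{k+1,i}$ at an index attaining $R_{k+1}$. This gives

$$\Delta_k:=\frac{R_k}{\theta_k}-R_{k+1}\ge c\,\frac{\|w_k\|\|q_k\|}{\|p_{k+1}\|}. \tag{3.6}$$

*Step 4. Summation.* We claim that $1/Q_k(q)\le C\Delta_k$. If $R_{k+1}\ge R_k/(2\theta_k)$, then $\|q_{k+1}\|\ge cR_k\|p_{k+1}\|$. Since $\|q_k\|\le R_k\|w_k\|$, inequality (3.6) yields

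$$\frac{\|q_k\|^2}{\|q_{k+1}\|}\le C\,\frac{\|w_k\|\|q_k\|}{\|p_{k+1}\|}\le C\Delta_k.$$

Otherwise $\Delta_k>R_k/(2\theta_k)$. The claim then follows from (3.5), which gives in all cases

$$\frac1{Q_k(q)}\le C\frac{\|q_k\|}{\|w_k\|}\le CR_k. \tag{3.7}$$

Fix a large $k_0$ and put $\Theta_k=\theta_{k_0}\cdots\theta_{k-1}$. Since $\sum\varepsilon_k<\infty$, we have $\Theta_k\asymp\theta^k$. The claim becomes

$$\frac{\Theta_{k+1}}{Q_k(q)}\le C\,(\Theta_kR_k-\Theta_{k+1}R_{k+1}).$$

Summing over $k$ proves (3.2).

Finally, suppose that $Q_k(w)$ is bounded. Since $\Theta_kR_k$ decreases, $R_k$ is bounded, and so $\|w_k\|\asymp\|p_k\|$. Inserting $\|p_{k+1}\|\le C\|w_k\|^2$ into (3.6) gives $\Delta_k\ge cR_k$. Thus $R_{k+1}\le R_k/\vartheta$ for some $\vartheta>\theta$ and all large $k$. Now (3.7) proves the last assertion. □

**Remark 3.1** If $P=F$, it suffices to assume (3.1) for $q$ alone. Step 1 applied to $q$ gives (3.3) with a summable error, and (2.3) then gives the condition for $p$. Under (I), (C) and strict complementarity, the lower sequence of a nonterminating monotone run is therefore never Q-quadratically convergent.

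**Remark 3.2** The common matrix is essential. Suppose that each sequence has its own matrix and an error bound $\delta_k$ with $\|e_k\|\le\delta_k\le C\|e_k\|$. Then the slopes $\max\{f_i'(s):|s-y_{k,i}|\le\delta_k\}$ give Q-quadratic convergence, by the arguments for Lemma 2.1 and (2.3).

## 4 A monotone algorithm attaining the bound

The proof of Theorem 3.1 suggests enlarging the slopes until both errors contract by almost the same factor.

**Algorithm 4.1** Choose a strict initial pair, a nonnegative diagonal matrix $D$, and numbers $K_k>0$ with $\sum_k1/K_k<\infty$. For $k\ge0$, solve (1.2) with

$$\Lambda_k=\Lambda_k^{\max}+\mu_kD,\qquad\mu_k=\min\{K_k\|w_k\|,\ \|w_k\|^{1/2}\}.$$

The number $\mu_k$ is computable, because $w_k=\overline u_k-\underline u_k$.

**Theorem 4.1** *In both of the following cases, Algorithm* 4.1 *produces a nonterminating monotone run satisfying* (3.1) *and $Q_k(w)\le CK_k$.*

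(a) *Let $D=I$. Then $Q_k(p)+Q_k(q)\le CK_k\vartheta^k$ for some $\vartheta\ge1$. If $P=F$, one may take $\vartheta=1$.*

(b) *Assume* (I)*, and choose $j\in F$ with $H_{jj}/G_{jj}=\theta$. Let $D_{jj}=1$ be the only nonzero entry of $D$. Then*

$$Q_k(p)\le CK_k,\qquad Q_k(q)\le CK_k\theta^k.$$

*Proof* The run is monotone by Lemma 2.1. By Lemma 2.2(d), both errors remain positive at every $i\in F$ with $D_{ii}=1$. The diagonal entries of

$$\Lambda_k-S_k-\mu_kD\qquad\text{and}\qquad\Lambda_k-T_k-\mu_kD$$

lie in $[0,C\|w_k\|]$. For large $k$ we have $\|w_k\|\le\mu_k$, so (2.3) gives

$$\|e_{k+1}\|\le C\mu_k\|e_k\|,\qquad Q_k(e)\le CK_k\frac{\|w_k\|}{\|e_k\|},\qquad e=p,q,w. \tag{4.1}$$

In particular, $\|w_{k+1}\|\le C\|w_k\|^{3/2}$. Hence (3.1) holds, and the numbers

$$\varepsilon_k:=\mu_k+\frac{\|w_k\|}{\mu_k}\le\frac1{K_k}+2\|w_k\|^{1/2}$$

are summable. The inverses of $(A+\Lambda_k)_{PP}$ and $(A+\Lambda_k)_{FF}$ have the zero patterns of $H$ and $G$. They therefore agree with $H$ and $G$ entrywise up to factors $1+O(\varepsilon_k)$.

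In case (a), equations (2.3) become

$$p_{k+1}=\mu_k(1+O(\varepsilon_k))Hp_k\ \text{ on }P,\qquad q_{k+1}=\mu_k(1+O(\varepsilon_k))Gq_k\ \text{ on }F.$$

Fix a large $m$ and put $\pi_k=\mu_m\cdots\mu_{k-1}$. Since $H,G\ge0$ and $\sum\varepsilon_k<\infty$,

$$p_k\asymp\pi_kH^{k-m}p_m,\qquad q_k\asymp\pi_kG^{k-m}q_m.$$

Both matrices have positive diagonals, so $\|p_k\|/\|q_k\|$ and its reciprocal grow at most geometrically. If $P=F$, then $H=G$ and $p_m,q_m>0$ on $F$, so $\|p_k\|\asymp\|q_k\|$. Now (4.1) proves (a).

In case (b), Lemma 2.2(b) and (2.3) give

$$p_{k+1,j}=\mu_k(1+O(\varepsilon_k))H_{jj}\,p_{k,j},\qquad q_{k+1,j}=\mu_k(1+O(\varepsilon_k))G_{jj}\,q_{k,j}.$$

Thus $\|w_k\|\asymp\|p_k\|\asymp\theta^k\|q_k\|$, and (4.1) proves (b). □

Case (a) needs no information about the solution. The index in case (b) depends on the solution, and that case serves to show that $\theta$ in (3.2) cannot be increased. The two theorems combine into an exact threshold.

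**Corollary 4.1** *Assume* (I) *and* (C)*, and let $\alpha\ge0$. There is a nonterminating monotone run such that, for $e=p,q$ and all large $k$,*

$$\|e_{k+1}\|\le C\|e_k\|^2\,\ell_k^{\log_2\theta}(\log\ell_k)^\alpha,\qquad\ell_k=\log\frac1{\|e_k\|}, \tag{4.2}$$

*if and only if $\alpha>1$.*

*Proof* Estimate (4.2) implies (3.1). By (3.5), $\|q_{k+1}\|\ge c\|q_k\|^2$, so $\log(1/\|q_k\|)\le C2^k$. Then (4.2) gives $Q_k(q)\le C\theta^kk^\alpha$, and (3.2) forces $\alpha>1$.

Conversely, let $\alpha>1$ and apply Theorem 4.1(b) with $K_k=(k+1)^\alpha$. For large $k$, the numbers $L_k=\log(1/\|w_k\|)$ satisfy $L_{k+1}\ge2L_k-k$. Thus $L_k-k-1$ at least doubles at each step. It is eventually positive, by superlinear convergence. Hence $\ell_k\ge L_k\ge c2^k$, and (4.2) follows. □

If $P=F$, the second half of this proof also applies to Theorem 4.1(a). It gives (4.2) with $\theta=1$ for every $\alpha>1$, without (I) or (C).

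## 5 Convergence rate with the maximal slopes

We now take $\Lambda_k=\Lambda_k^{\max}$, which is Algorithm 3.1 of [1]. In Lemma 5.1 and Theorem 5.1 we assume the following.

**(S)** We have $P=F$, and $A_{FF}$ is symmetric and irreducible. The numbers $a_i$, $i\in F$, are nonzero and include both signs. The initial pair is strict.

Multiplying the rows of $A$ and $f$ by positive constants does not change the iterates. Symmetry after such a scaling is therefore enough.

Until the end of the proof of Theorem 5.1, all vectors and $J$ are restricted to $F$. Put $b=|a|$ and $a^\pm=\max\{\pm a,0\}$.

Since $f_i'$ is not constant on either side of $u_i$, Lemma 2.2(d) shows that $p_k,q_k>0$ for all $k$. For large $k$, the maximum in (1.3) is attained at the upper endpoint if $a_i>0$, and at the lower endpoint if $a_i<0$. Omitting the indices $k$ and $i$, Taylor's formula gives

$$\begin{array}{lll}(\Lambda-S)p=(1+o(1))\,b\,p^2,&(\Lambda-T)q=(1+o(1))\,b\,(w^2-p^2),&a_i>0,\\[2pt] (\Lambda-S)p=(1+o(1))\,b\,(w^2-q^2),&(\Lambda-T)q=(1+o(1))\,b\,q^2,&a_i<0.\end{array} \tag{5.1}$$

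Adding the two equations in (2.3), we obtain

$$w_{k+1}=(1+o(1))\,G(b\,w_k^2). \tag{5.2}$$

This is a perturbed nonlinear power iteration. The next proof uses a monotone quantity of the kind employed by Boyd [10], together with a standard argument for perturbed iterations with a Lyapunov function; see [11].

**Lemma 5.1** *Assume* (S)*. There are a positive solution $v$ of the discrete Lane–Emden equation*

$$Jv=b\,v^2 \tag{5.3}$$

*and numbers $\tau_k>0$ such that $w_k=(1+o(1))\tau_kv$. Moreover, $Q_k(w)\to1/\|v\|$.*

*Proof* Let $|x|_J=(x^TJx)^{1/2}$. On the compact set $\{x\ge0:|x|_J=1\}$, define

$$\nu(x)=|G(bx^2)|_J,\qquad N(x)=\frac{G(bx^2)}{\nu(x)},\qquad E(x)=\sum_ib_ix_i^3.$$

For $y=N(x)$, the Cauchy–Schwarz and Hölder inequalities give

$$E(x)=\nu(x)\,x^TJy\le\nu(x)=\sum_ib_ix_i^2y_i\le E(x)^{2/3}E(y)^{1/3}.$$

Thus $E(N(x))>E(x)$ unless $N(x)=x$.

If $x$ is a fixed point of $N$, then $x/\nu(x)$ is a positive solution of (5.3). This system has finitely many solutions. Indeed, its equations reduce each square $v_i^2$ to a linear form, so its quotient algebra is spanned by the square-free monomials.

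Put $x_k=w_k/|w_k|_J$. By (5.2), $x_{k+1}=N(x_k)+o(1)$. Suppose that $E(x_k)$ does not converge. Choose a nondegenerate interval $[\alpha,\beta]$ strictly between its lower and upper limits, containing no value of $E$ at a fixed point. For large $k$, compactness shows that $E(x_k)\in[\alpha,\beta]$ implies $E(x_{k+1})>E(x_k)$. Also $E(x_k)>\beta$ implies $E(x_{k+1})>\alpha$. The sequence therefore eventually stays above $\alpha$, a contradiction.

Hence $E(x_k)$ converges, and $E(N(x_k))-E(x_k)\to0$. Every limit point of $x_k$ is thus a fixed point, and $x_{k+1}-x_k\to0$. Since there are finitely many fixed points, $x_k$ converges to one of them. This proves the first claim. By (5.2) and (5.3), $w_{k+1}=(1+o(1))\tau_k^2v$, which proves the second. □

The profile $v$ may depend on the initial pair when (5.3) has several positive solutions. Let $\rho_\pm$ be the spectral radius of $2G\operatorname{diag}(a^\pm v)$.

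**Theorem 5.1** *Assume* (S)*. The lower sequence converges Q-quadratically if and only if $\rho_+>1$. If $\rho_+\le1$, then $Q_k(q)\to\infty$ and*

$$Q_k(q)=\Big(\log\frac1{\|q_k\|}\Big)^{\log_2(1/\rho_+)+o(1)}. \tag{5.4}$$

*The same statements hold for the upper sequence with $\rho_-$ in place of $\rho_+$. At least one of the two sequences converges Q-quadratically.*

*Proof* *Step 1. At least one of $\rho_\pm$ exceeds one.* By symmetry,

$$\rho_\pm=\max_{x\ne0}\frac{2\sum_ia_i^\pm v_ix_i^2}{x^TJx}.$$

At $x=v$ the two quotients add up to $2$. If both maxima were at most one, then $v$ would be a maximizer with value one, so $Jv=2a^+v^2$. This contradicts (5.3) at an index with $a_i<0$.

*Step 2. The position of $u$ in the enclosure.* Put $t_k=q_k/w_k$ and $s=\operatorname{sign}a$, and define

$$\Pi=\operatorname{diag}(v)^{-1}G\operatorname{diag}(bv^2),\qquad\Psi(t)=\Pi\big(t+s\,t(1-t)\big).$$

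The matrix $\Pi$ is positive with row sums one. The map $\Psi$ is an order-preserving map of $[0,1]^F$ into itself. From (2.3), (5.1) and Lemma 5.1,

$$t_{k+1}=(1+o(1))\Psi(t_k),\qquad\mathbf 1-t_{k+1}=(1+o(1))(\mathbf 1-\Psi(t_k)). \tag{5.5}$$

Replacing $(t,s)$ by $(\mathbf 1-t,-s)$ exchanges the two sequences, so it suffices to treat $q$.

The matrix $M=\Psi'(0)=\Pi\operatorname{diag}(1+s)$ is similar to $2G\operatorname{diag}(a^+v)$. Its columns are positive where $a_i>0$ and zero elsewhere. Hence $Mz=\rho_+z$ for some $z>0$ with $\|z\|=1$.

*Step 3. The case $\rho_+>1$.* For $0<\delta\le1$ we have

$$\Psi(\delta z)\ge(1-\delta/2)\rho_+\,\delta z.$$

By (5.5), there are $k_0$ and $\delta_0>0$ such that $t_k\ge\delta z$ implies $t_{k+1}\ge\delta z$ whenever $k\ge k_0$ and $\delta\le\delta_0$. Choose such a $\delta$ with $t_{k_0}\ge\delta z$. Then $q_k\asymp w_k$, so $Q_k(q)$ is bounded.

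*Step 4. If $\rho_+\le1$, the only fixed points of $\Psi$ are $0$ and $\mathbf 1$.* Since $\Pi>0$, any other fixed point $t$ lies in $(0,1)^F$. Write $\Pi^{-1}=I+L$. The matrix $L$ is irreducible, with zero row sums and nonpositive off-diagonal entries. The fixed point equation is

$$Lt=s\,t(1-t).$$

This is a discrete form of the selection–migration equation of population genetics. Its continuous version is known to be governed by principal eigenvalues [12, 13], and we give a direct argument for the fact needed here.

The right-hand side is nonzero, so $t$ is not constant. Put $y=t/(1-t)$. Strict convexity of this function gives

$$(Ly)_i=\sum_{j\ne i}|L_{ij}|(y_i-y_j)\le\frac{(Lt)_i}{(1-t_i)^2}=s_iy_i,$$

with strict inequality for some $i$. Adding $y$ and multiplying by $\Pi$ gives $y<My$. Hence $\rho_+>1$, a contradiction.

*Step 5. The case $\rho_+\le1$.* By Step 1, $\rho_->1$. Step 3, applied to $\mathbf 1-t_k$, gives a vector $\overline t<\mathbf 1$ with $\Psi(\overline t)\le\overline t$ and $t_k\le\overline t$ for large $k$.

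Let $t^*=\limsup t_k$, taken componentwise. By (5.5) and monotonicity, $t^*\le\Psi(t^*)$. The iterates $\Psi^m(t^*)$ therefore increase to a fixed point that is at most $\overline t$. By Step 4 this point is zero, so $t_k\to0$.

The components of $t_k$ are comparable to each other by Lemma 2.2(b). Thus (5.5) reduces to $t_{k+1}=(1+o(1))Mt_k$. Comparison with $z$ gives $\|t_{k+1}\|\asymp\|t_k\|$ and $\|t_k\|^{1/k}\to\rho_+$. Consequently

$$Q_k(q)\asymp\frac{\|t_{k+1}\|}{\|t_k\|^2}\asymp\frac1{\|t_k\|}\to\infty,\qquad Q_k(q)^{1/k}\to\frac1{\rho_+}.$$

By Lemma 5.1, $\log(1/\|q_k\|)=\log(1/\|w_k\|)+O(k)\asymp2^k$. This proves (5.4). □

The last assertion of Theorem 5.1 extends the conclusion of [1, Theorem 4.2] to curvature of both signs. The next result shows that it fails when the second derivatives vanish at the solution.

**Theorem 5.2** *For every nonsingular M-matrix $A$, there are increasing functions $f_i\in C^\infty(\mathbb R)$, an obstacle and a strict initial pair such that the slopes* (1.3) *give*

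$$\limsup_{k\to\infty}\frac{\|p_{k+1}\|}{\|p_k\|^{1+\delta}}=\limsup_{k\to\infty}\frac{\|q_{k+1}\|}{\|q_k\|^{1+\delta}}=\infty\qquad\text{for every }\delta>0.$$

*Proof* We first take $n=1$, $A=1$ and $\phi=-1$. The nonlinearity will be $g(x)=x+\int_0^x\omega$ with $|\omega|<1$, so that $u=0$. With $\eta_k=\max_{[-q_k,p_k]}\omega$, the iteration reads

$$(2+\eta_k)p_{k+1}=\eta_kp_k-\int_0^{p_k}\omega(s)\,ds,\qquad(2+\eta_k)q_{k+1}=\eta_kq_k-\int_0^{q_k}\omega(-s)\,ds. \tag{5.6}$$

We prescribe $p_k,q_k,\eta_k$ and then construct $\omega$.

*Step 1. The sequences.* Let $p_0=q_0=1/16$. Divide the nonnegative integers into consecutive blocks $B_m$ of $m+1$ elements, $m\ge1$. On $B_m$ write $(x,y)=(q,p)$ if $m$ is odd, and $(x,y)=(p,q)$ if $m$ is even. With $l=\max B_m$, set

$$x_{k+1}=x_k^{k+2},\qquad\eta_k=x_l^{l+1},\qquad y_{k+1}=\frac{\eta_k}{2+\eta_k}\,y_k,\qquad k\in B_m.$$

Both sequences decrease by a factor of at least $16$ at each step. The numbers $\eta_k$ are nonincreasing, because $\eta_{l+1}\le y_{l+1}\le\eta_l$. Since $y_l\le\eta_l^m$,

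$$y_{l+1}\ge\tfrac13\,y_l^{1+1/m}.$$

Each sequence plays the role of $y$ in infinitely many blocks, so both upper limits in the theorem are infinite.

*Step 2. The required integrals.* For $e=p,q$, put

$$I_k=\eta_ke_k-(2+\eta_k)e_{k+1},\qquad c_k=\frac{I_k-I_{k+1}}{e_k}.$$

If $e$ has the role of $y$ at step $k$, then $I_k=0$. If it has the role of $x$, then $\eta_ke_k\le e_{k+1}$, and so $-3e_{k+1}\le I_k\le-e_{k+1}$. In both cases,

$$-3e_k^{k+2}\le I_k\le0,\qquad|c_k|\le3e_k^{k+1}.$$

In the role of $x$, we have $I_k-I_{k+1}\le-e_{k+1}+3e_{k+1}^2<0$. In the role of $y$, we have $c_k\le3e_{k+1}^2/e_k\le\frac32\eta_ke_{k+1}$. Thus $4c_k\le\eta_k$ for all $k$.

*Step 3. The function.* Choose a smooth function $\chi$ supported in $(1/2,1)$, with $0\le\chi\le4$ and integral one. Choose a smooth function $\zeta$ supported in $(1/4,1/2)$, with integral zero and $\max\zeta=\max|\zeta|=1$. For $s>0$ let

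$$\omega_e(s)=\sum_kc_k\,\chi(s/e_k)+\sum_l\eta_l\,\zeta(s/e_l).$$

The second sum runs over the last indices of the blocks in which $e$ has the role of $x$. All terms have disjoint supports. Set $\omega(s)=\omega_p(s)$, $\omega(-s)=\omega_q(s)$ and $\omega(0)=0$.

On $[e_{k+1},e_k]$ we have $|\omega_e|\le12e_k^{k+1}<1$ and $|\omega_e^{(N)}|\le C_Ne_k^{k+1-N}$. Every derivative therefore tends to zero at the origin, and $\omega\in C^\infty$.

Telescoping gives $\int_0^{e_k}\omega_e=I_k$. On $[-q_k,p_k]$ we have $\omega\le\eta_k$, and the $\zeta$-term of the current block attains equality. Thus the prescribed sequences satisfy (5.6).

*Step 4. General matrices.* Put $z=A^{-1}\mathbf 1>0$, $\phi=-z$ and $f_i(s)=g(s/z_i)$. Substitution in (1.2) and (1.3) shows that the iterates are the scalar iterates multiplied by $z$. □

## 6 Extensions to a two-sided obstacle problem

Consider the constraints $\phi\le u\le\psi$ with $\phi<\psi$, as in [1, Section 5]. The linear subproblems then carry both constraints. An upper solution must satisfy $r_i(y)\ge0$ only where $y_i<\psi_i$. Put $F=\{i:\phi_i<u_i<\psi_i\}$, and define $P$ as before.

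**Theorem 6.1** *Suppose that $F\neq\emptyset$ and that $r_i(u)<0$ whenever $u_i=\psi_i$. Then Theorems* 3.1, 4.1 *and* 5.1 *and Corollary* 4.1 *hold for the two-sided problem.*

*Proof* The comparison principle and Lemma 2.1 have the same proofs, and $(\phi,\psi)$ is a strict initial pair.

Let $u_i=\psi_i$. Then $p_{k,i}=0$ for all $k$. The residual of the lower subproblem at $i$ tends to $r_i(u)<0$, so $q_{k,i}=0$ for large $k$. On $P$ the upper obstacle is eventually inactive for both sequences. Hence Lemma 2.2(a)–(c) holds unchanged. Part (d) holds because $\phi_i<u_i<\psi_i$ on $F$. The later proofs use the obstacles only through Lemmas 2.1 and 2.2. □

The example in Theorem 5.2 is also a two-sided example, with $\psi=z$. If strict complementarity holds at both obstacles, the reflection $u\mapsto-u$ gives Theorem 3.1 for the upper sequence when the signs in (C) are reversed.

## 7 Examples

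**Example 1** Let $A$ be a nonsingular M-matrix. Choose index sets $F\subseteq P$ satisfying (I), with $|F|\ge2$, and fix $l\in F$. Let $\phi=-\mathbf 1$, and define

$$u_l=-\delta,\qquad u_i=1\ \text{ on }F\setminus\{l\},\qquad u_i=-1\ \text{ off }F.$$

Take $f_i(s)=\arctan s-g_i$. Choose the load $g$ so that $r(u)=0$ on $P$ and $r(u)=1$ elsewhere.

At $\delta=0$ we have $a_l=0$, and $a_i=-1/4$ on $F\setminus\{l\}$. All sums in (C) are then negative. They remain negative for small $\delta>0$, while $a_l$ becomes positive. Thus (C) holds. If $P=F$, it persists on an open set of loads.

Suppose in addition that $P=F$ and that $A_{FF}$ is symmetric. Every positive solution of (5.3) satisfies $v_i\le1/(G_{ii}b_i)$. Its components are comparable, uniformly in $\delta$, because $v=G(bv^2)$ and $G>0$. Using an index $i\ne l$, we see that $v$ stays bounded as $\delta\to0$. Therefore

$$\rho_+=2G_{ll}a_lv_l=O(\delta).$$

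The exponent in (5.4) tends to infinity as $\delta\to0$, for every strict initial pair.

**Example 2** Condition (C) can persist under mesh refinement. Let $A=h^{-2}\operatorname{tridiag}(-1,2,-1)$ with $h=1/(n+1)$. Suppose that all nodes are free and $0\le f_i'(u_i)\le1$. Put $d_i=ih(1-ih)$ and $B=A^{-1}$.

For $i\le j$ we have $B_{ij}=ih^2(1-jh)$. This gives

$$hd_id_j\le B_{ij}\le h\min\{d_i,d_j\},\qquad B_{il}B_{lj}\le B_{ij}B_{ll},\qquad\operatorname{tr}B\le\tfrac16 .$$

Hence $\frac56B\le B-B^2\le G\le B$. Since $(5/6)^3>1/2$, condition (C) holds whenever

$$0<2h\sum_ia_i^+\le h\sum_id_i^3a_i^-.$$

Both sides are Riemann sums, and the constant does not depend on $h$.

**Example 3** Let

$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad f_1(s)=\frac{1-e^{-5s}}5,\qquad f_2(s)=\frac{e^{4s}-1}4,\qquad\phi=-\mathbf 1.$$

Then $u=0$, $a=(-5/2,\,2)$ and $G=\frac18\begin{pmatrix}3&1\\1&3\end{pmatrix}$. For $x=v_2/v_1$, equation (5.3) reduces to

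$$(2x-1)(2x^2-5x+5)=0.$$

Its only positive solution is therefore $v=(1,1/2)$. We obtain $\rho_-=15/8$ and $\rho_+=3/4$. From every strict initial pair, the slopes (1.3) give $Q_k(w)\to1$ and bounded $Q_k(p)$, whereas

$$Q_k(q)=\Big(\log\frac1{\|q_k\|}\Big)^{\log_2(4/3)+o(1)}.$$

## 8 Conclusions

The quadratic estimate for the gap in [1] cannot be extended to both individual sequences, even if the common slopes are chosen freely. Under (I) and (C), the exact limit is the summability condition (3.2), and Algorithm 4.1 attains it. Under strict complementarity, the smallest possible loss is just above a double logarithm of the error. Keeping the gap Q-quadratic, or having degenerate contact, raises the loss to a power of the logarithm.

For the slopes of [1], Theorem 5.1 gives the exact behaviour under (S), and Theorem 5.2 shows that smoothness alone guarantees no Q-order above one. Our constants depend on the problem and are not claimed to be uniform in the mesh size. We do not know whether at least one sequence must converge Q-quadratically when symmetry is dropped from (S).
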